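# Lévy Flights in Adaptive Continuous Attractor Neural Networks with Weak Adaptation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attractor neural networks with adaptation (A-CANNs) have been proposed as circuits that turn Gaussian fluctuations of the adaptation strength into Lévy flights of an activity bump. The proposal rests on a Gaussian ansatz and a linearization. In this paper, we analyze the full network on $\mathbb R^d$ as the noise amplitude $\sigma$ tends to zero, with the mean adaptation within $O(\sigma^2)$ of the travelling wave boundary. The noise acts on the adaptation only, and is white in time and smooth in space. Its correlation length $\ell$ and the observation time may be as large as any power of $1/\sigma$.

If $\ell$ is fixed, we prove that the rescaled bump position converges to Brownian motion, so Lévy flights do not occur. If $\ell\gg1/\sigma$ and the mean adaptation lies in an explicit window, the position converges to an isotropic $\alpha$-stable process. On longer time scales it converges to a truncated Lévy flight, and then to Brownian motion. All limits are in finite-dimensional distributions. We obtain the crossover time and the exponent $\alpha$ in closed form. The exponent differs from the earlier prediction and depends on the global inhibition.

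## 1 Introduction

A continuous attractor neural network (CANN) represents a continuous variable by the position of a localized bump of activity [1, 2]. Adaptation makes the bump mobile. When the adaptation strength $m$ exceeds the ratio $\tau/\tau_v$ of the neuronal and adaptation time constants, the static bump gives way to a travelling wave [3].

Dong et al. [4] proposed that an adaptation strength fluctuating near this boundary produces Lévy flights, that is, motion dominated by rare steps with a power-law distribution of lengths. Li, Chu and Wu [5] made this one of the states in their unified theory of A-CANNs, and offered it as an explanation of the jumps seen in hippocampal replay [6]. The derivation assumes Gaussian profiles of constant height and linearizes in the lag between activity and adaptation. It then computes the stationary distribution of that lag.

This leaves the main question open. A power law concerns large excursions, which a linearization does not control, and a one-time distribution does not determine the law of the trajectory. Does the network itself perform Lévy flights, and with what exponent?

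We answer this question for weak adaptation noise. The answer depends on the spatial coherence of the noise. The part shared by all neurons in the bump multiplies the bump velocity, while the part that varies across the bump adds to it. A power law can develop only between the velocity scale set by the second part and the scale at which the nonlinearity saturates. For a fixed correlation length there is no room between these scales, and the motion is Brownian (Corollary 3). For sufficiently coherent noise, the network produces stable processes of every index in $(0,2)$ (Theorem 2). To our knowledge, this is the first proof of a Lévy limit for a neural field driven by Gaussian noise.

Several earlier ideas enter the analysis. Kilpatrick and Faye [7] formally derived a cubic equation for the bump velocity near this boundary under additive noise. Rigorous phase reductions are available for stable neural field patterns [8], and rigorous stochastic amplitude equations for other systems [9]. That multiplicative and additive noise together produce power laws goes back to Kesten [10], and is familiar from on-off intermittency [11]. Stable limits for additive functionals of fixed Markov processes were proved in [12–14], and we use a martingale approximation in the spirit of [12]. The main new step is Theorem 1. It reduces the infinite-dimensional network with an error small enough to preserve rare excursions, over any polynomial time span.

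Sec. 2 describes the model and states the reduction. Sec. 3 derives the phase diagram of the bump motion, and Sec. 4 discusses its scope. The appendices prove the reduction.

## 2 Adaptive Continuous Attractor Neural Networks with Noise

### 2.1 A noisy A-CANN model

We take the noisy model of [5] on $\mathbb R^d$, $d\ge1$, without external input or neuronal noise. Time is measured in units of $\tau$, and length in units of the interaction range. With $\varepsilon=\tau/\tau_v$, the dynamics is

$$
dU=[-U+F(U)-V]\,dt,\qquad dV=\varepsilon(mU-V)\,dt+\varepsilon\sigma U\,dW, \tag{1}
$$

$$
F(U)=\frac{\rho\,J*U^2}{1+k\rho\int U^2},\qquad J(x)=\frac{J_0}{(2\pi)^{d/2}}e^{-|x|^2/2}.
$$

The field $W(x,t)$ is a Wiener process in time, with isotropic spatial covariance $\mathcal C(x-x')$ and $\mathcal C(0)=1$. Write $\mathcal C(x)=\int\cos(\xi\cdot x)\,\widehat{\mathcal C}(d\xi)$. We measure the *incoherence* of the noise by

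$$
\iota^2=\frac4d\int|\xi|^2e^{-2|\xi|^2/3}\,\widehat{\mathcal C}(d\xi).
$$

At $m=\varepsilon$, the noiseless network has two Gaussian bumps centred at the origin when $0<k<k_c$. Here and below,

$$
k_c=\frac{\rho J_0^2}{2^{d+2}(2\pi)^{d/2}(1+\varepsilon)^2},\qquad \chi=\sqrt{1-k/k_c},\qquad \omega=(1+\varepsilon)\chi .
$$

We parametrize the mean adaptation $m$ by the number that will turn out to be the Lévy exponent:

$$
\boxed{\;\alpha=\frac{2(\varepsilon-m)}{\sigma^2}-\frac{\varepsilon}{(1+\varepsilon)\sqrt{1-k/k_c}}\;} \tag{2}
$$

**Assumption (H).** The parameters $d$, $\rho$, $J_0$, $\varepsilon>0$, $k\in(0,k_c)$ and $\alpha\in\mathbb R$ are fixed, and $\sigma\to0$ with $m$ given by (2). The network starts from the taller static Gaussian bump of the noiseless equation, centred at the origin. The covariance $\mathcal C$ and a time horizon $T$ may depend on $\sigma$, provided that for some fixed $K$,

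$$
\int(|\xi|^2+|\xi|^6)\,\widehat{\mathcal C}(d\xi)\le K\iota^2,\qquad \iota\ge\sigma^K,\qquad 1\le T\le\sigma^{-K}. \tag{3}
$$

For example, let $\mathcal C_0$ be any smooth nonconstant isotropic covariance with $\mathcal C_0(0)=1$. The first condition in (3) holds for $\mathcal C_0(x/\ell)$ with $\ell$ bounded below, and then $\iota\asymp1/\ell$. It also holds for the mixture $1-\varsigma^2+\varsigma^2\mathcal C_0$ of global and local noise, and then $\iota\asymp\varsigma$. We do not assume that $\varepsilon$ is small.

The bump position $z(t)$ is the maximizer over $z$ of $\int U(x,t)e^{-|x-z|^2/2}dx$. It is unique and continuously differentiable while $U$ stays near a translate of the static bump. Its definition at other times plays no role.

### 2.2 The simplified dynamics of the noisy A-CANN

Define

$$
\delta^2=\max(\sigma^2,\sqrt\varepsilon\,\sigma\iota),\qquad \gamma=\frac\sigma\delta,\qquad \kappa=\frac{\sqrt\varepsilon\,\sigma\iota}{\delta^2}=\min\Big(1,\frac{\sqrt\varepsilon\,\iota}{\sigma}\Big).
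$$

Then $\max(\gamma,\kappa)=1$ and $\sigma\le\delta\le C\sqrt\sigma$. The position on the slow time scale is

$$
Z(t)=\delta\,\varepsilon^{-1/2}z(t/\delta^2).
$$

We compare its velocity with the solution of the Itô equation

$$
dq=\Big[\frac{1-\alpha}2\gamma^2-|q|^2\Big]q\,dt+\gamma q\,d\beta+\kappa\,d\zeta,\qquad q(0)=0, \tag{4}
$$

where $\beta$ and $\zeta$ are independent standard Brownian motions in $\mathbb R$ and $\mathbb R^d$. For $\alpha>0$, put

$$
p=\min(\alpha,2),\qquad \vartheta=\min\big\{(T\kappa^p)^{1/p},\,(T\kappa^p)^{1/2}\big\}. \tag{5}
$$

**Theorem 1.** *Assume (H) and $\alpha>0$. With probability tending to one, $(U,V)$ stays within $o(1)$ in $L^2$ of a translate of the static bump up to time $T/\delta^2$. Moreover, $\beta$ and $\zeta$ can be constructed from $W$ so that, in probability,*

$$
\frac1\vartheta\sup_{t\le T}\Big|Z(t)-\int_0^tq\Big|\to0,\qquad \dot Z(T)-q(T)\to0 .
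$$

The proof is given in Appendices A–C. It rests on the fact that perfectly coherent noise changes only the heights of a Gaussian bump. As a result, every error term is proportional to $|\dot Z|+\kappa$, however small that quantity is. The network also forgets its past, so the errors made in distant time intervals cancel by symmetry.

## 3 Diffusion and Super-diffusion Dynamics of the Noisy A-CANN

### 3.1 Phase diagram of the spontaneous dynamics

For $h>0$ and $v\in\{0,1\}$, let

$$
L_{h,v}=\int_0^\infty h\,e^{\beta_t-\alpha t/2}\Big(1+2vh^2\int_0^te^{2\beta_{t'}-\alpha t'}dt'\Big)^{-1/2}dt .
$$

This is the distance travelled under (4) from initial speed $h$ when $\gamma=1$ and $\kappa=0$. The cubic term is omitted for $v=0$ and kept for $v=1$. For $0<\alpha<2$, define isotropic measures $\nu_0,\nu_1$ on $\mathbb R^d\setminus\{0\}$ by

$$
\int f(|y|)\,\nu_v(dy)=\frac{\alpha}{\mathrm B(d/2,\alpha/2)}\lim_{h\downarrow0}h^{-\alpha}\,\mathbb Ef(L_{h,v}). \tag{6}
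$$

Here $\mathrm B$ is the beta function, and $f$ is bounded, Lipschitz and zero near the origin. Lemma 3 shows that the limit exists. By the Lévy process with measure $\nu$ we mean the one with characteristic function $\exp\{t\int(\cos\xi\cdot y-1)\,\nu(dy)\}$.

**Theorem 2.** *Assume (H) and $T\to\infty$. The following limits hold in finite-dimensional distributions.*

**(a) Lévy flight state.** *If $0<\alpha<2$ and $T\kappa^\alpha\to0$, then $Z(Tt)/(\kappa T^{1/\alpha})$ converges to the isotropic $\alpha$-stable process with measure $\nu_0$, and*

$$
\nu_0(|y|>r)=\frac{2^\alpha}{\Gamma(\alpha)\,\mathrm B(d/2,\alpha/2)}\,r^{-\alpha}. \tag{7}
$$

**(b) Truncated Lévy flight state.** *If $0<\alpha<2$ and $T\kappa^\alpha\to1$, then $Z(Tt)$ converges to the Lévy process with measure $\nu_1$. This measure has finite moments of every order $n\ge2$, and $\nu_1(|y|>r)\sim\nu_0(|y|>r)$ as $r\to0$.*

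**(c) Brownian state.** *Suppose that $0<\alpha<2$ and $T\kappa^\alpha\to\infty$, or that $\alpha>2$. Then there are numbers $D_\sigma$, bounded away from $0$ and $\infty$, such that $Z(Tt)/(\vartheta\sqrt{D_\sigma})$ converges to standard Brownian motion.*

For $0<\alpha<2$, a Lévy flight state therefore exists on some time scale allowed by (H) if and only if $\iota/\sigma\to0$. In the units of (1), it occupies the times

$$
\sigma^{-2}\ll t\ll\sigma^{-2}(\sigma/\iota)^\alpha .
$$

The flights are cut off at a length of order $1/\sigma$, which is many bump widths.

By Theorem 1, it suffices to prove Theorem 2 with $\int_0^tq$ in place of $Z(t)$. We do this in Secs. 3.2–3.4. Constants $c,C>0$ are uniform over the compact parameter set $\max(\gamma,\kappa)=1$.

### 3.2 Excursions of the velocity

The process $X=q/\kappa$ solves

$$
dX=\Big[\frac{1-\alpha}2\gamma^2-\kappa^2|X|^2\Big]X\,dt+\gamma X\,d\beta+d\zeta .
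$$

Its norm $R=|X|$ is a one-dimensional diffusion, reflected at $0$ if $d=1$. Its scale function $S$, normalized by $S(1)=0$, and its speed density $\mathfrak m$ (see [15, Ch. VII]) are given by

$$
S'(r)=r^{1-d}(1+\gamma^2r^2)^{\frac{\alpha+d-2}2}\exp\int_0^r\frac{2\kappa^2x^3\,dx}{1+\gamma^2x^2},\qquad \mathfrak m(r)=\frac2{(1+\gamma^2r^2)S'(r)}. \tag{8}
$$

A *cycle* consists of a passage of $R$ from $1$ to $2$, followed by a descent back to $1$. Let $I=\int R\,dt$ and $I_r=\int R\,1_{R\le r}\,dt$, both taken over one cycle.

**Lemma 1.** *Let $\alpha>0$. The cycle durations are independent and identically distributed, with uniformly bounded moments and mean $\bar t=S(2)\int_0^\infty\mathfrak m\ge c$. For $r\ge2$,*

$$
\mathbb P(I>r)\le Cr^{-\alpha}. \tag{9}
$$

*For a descent to $1$ from any $r_0\ge2$, the corresponding bound is $C(r_0/r)^\alpha$. If $\alpha<2$, then also*

$$
\mathbb EI_r^2\le Cr^{2-\alpha},\qquad \mathbb E(\kappa I)^n\le C_n\kappa^\alpha\quad(n\ge2). \tag{10}
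$$

*Proof.* Independence follows from the strong Markov property, and the formula for $\bar t$ is the commute time identity. During the upward passage, $X$ is a uniformly elliptic diffusion with bounded coefficients in a ball. The duration of this passage therefore has bounded moments, and it remains to treat descents.

Checking the cases $\gamma=1$ and $\kappa=1$ separately in (8) gives

$$
S'(x)\le C(x/r)^{\alpha-1}e^{-c\kappa^2(r^2-x^2)}S'(r)\qquad(1\le x\le r).
$$

Integration shows that $S/S'\le Cr$ if $\gamma=1$, and $S/S'\le C/r$ if $\kappa=1$. In both cases $S\mathfrak m\le C/r$. Using $S(r)\ge\int_{r/2}^rS'$, we also obtain, for $r\ge2r_0$,

$$
\mathbb P_{r_0}(R\text{ reaches }r\text{ before }1)=\frac{S(r_0)}{S(r)}\le C(r_0/r)^\alpha e^{-c\kappa^2(r^2/4-r_0^2)}. \tag{11}
$$

Let $T_j$ be the time spent in $[2^j,2^{j+1})$ during the descent. From any starting point, its mean is at most $\int_{2^j}^{2^{j+1}}S\mathfrak m\le C$. Kac's moment formula and the strong Markov property then give

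$$
\mathbb ET_j^n\le C_n\,\mathbb P_{r_0}(\sup R\ge2^j).
$$

For $n>\max(\alpha,1)$ and $r\ge r_0$, Minkowski's inequality yields

$$
\|I_r\|_n\le C\sum_{2^j\le r}2^j\min\{1,(r_02^{-j})^{\alpha/n}\}\le Cr_0^{\alpha/n}r^{1-\alpha/n}.
$$

If $I>r$, then either $I_r>r$ or $R$ reaches $r$. This proves the tail bounds and the first part of (10). For $r_0=2$, summing over all $j$ and keeping the exponential factor in (11) gives $\|I\|_n\le C\kappa^{\alpha/n-1}$. Finally, $\sum_j\|T_j\|_n\le C_n$ bounds the duration. ∎

Let $\theta_0$ be the point at which $X$ first hits the unit sphere. It is uniformly distributed. Let $\theta_n$ be the value of $X$ at the end of the $n$-th cycle, and let $\Delta_n=\vartheta^{-1}\int q\,dt$ over that cycle. By rotational invariance, the law of $|\Delta_n|$ given the past is fixed. In every case of Theorem 2, (9) and (10) give

$$
\mathbb E\min\{1,(\kappa I/\vartheta)^2\}\le C/T,\qquad |\Delta_1|\le\kappa I/\vartheta,\qquad \kappa/\vartheta\le CT^{-1/2}. \tag{12}
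$$

Successive cycles have correlated directions. The next lemma removes this correlation.

**Lemma 2.** *In every case of Theorem 2, there is a number $\mu$ with $|\mu|\le C\,\mathbb E\min(1,|\Delta_1|)\le CT^{-1/2}$ and the following property. Put*

$$
\Delta_n'=\Delta_n+\mu(\theta_n-\theta_{n-1}),\qquad \Psi(\xi)=\frac T{\bar t}\,\mathbb E[\cos\xi\cdot\Delta_1'-1].
$$

*Then, for fixed $0=t_0<\dots<t_l$ and $\xi_1,\dots,\xi_l\in\mathbb R^d$,*

$$
\mathbb E\exp\Big(\frac i\vartheta\sum_j\xi_j\cdot\int_{Tt_{j-1}}^{Tt_j}q\Big)=\exp\Big(\sum_j(t_j-t_{j-1})\Psi(\xi_j)\Big)+o(1).
$$

*Proof.* Started at $0$, the process $X$ leaves the ball of radius $2$ at a uniform point. By Harnack's inequality, the exit law from any point of the unit sphere dominates $c$ times the uniform law. The descent preserves uniformity, so the transition kernel of $(\theta_n)$ also dominates $c$ times the uniform law. In particular, the chain mixes geometrically.

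By symmetry,

$$
\mathbb E[\theta_1\mid\theta_0]=\lambda\theta_0,\qquad \mathbb E[\Delta_11_{|\Delta_1|\le1}\mid\theta_0]=\mu_0\theta_0
$$

for some scalars $\lambda,\mu_0$, and $|\lambda|\le1-c$. Take $\mu=\mu_0/(1-\lambda)$. Then $\Delta_n'-\Delta_n1_{|\Delta_n|>1}$ is a martingale difference, with conditional second moment at most $C/T$ by (12). Consequently

$$
f_\xi(\theta)=\mathbb E[e^{i\xi\cdot\Delta_1'}-1\mid\theta_0=\theta]
$$

is $O(1/T)$ uniformly in $\theta$. Its spherical average is $\bar t\,\Psi(\xi)/T$.

Set $\xi(n)=\xi_j$ when $Tt_{j-1}<n\bar t\le Tt_j$. The product

$$
\prod_n\frac{e^{i\xi(n)\cdot\Delta_n'}}{1+f_{\xi(n)}(\theta_{n-1})}
$$

is bounded and has mean one. By geometric mixing, its denominator differs from $\exp\sum_j(t_j-t_{j-1})\Psi(\xi_j)$ by $o(1)$ in probability. This proves the formula for sums of the $\Delta_n'$. These differ from sums of the $\Delta_n$ by $O(|\mu|)$.

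It remains to pass from cycle counts to times. The number of cycles completed by time $Tt_j$ is $Tt_j/\bar t+O(\sqrt T)$ in probability. In a fixed window of $T^{2/3}$ cycles, Doob's inequality and (12) show that all partial sums of the $\Delta_n$, and all values of $\kappa I/\vartheta$, tend to zero uniformly in probability. The initial passage to the unit sphere contributes $O(\kappa/\vartheta)$ in probability. ∎

If $\alpha<2$ and $\kappa\to0$, then $\kappa/\vartheta=o(T^{-1/2})$. For each fixed $r$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\min(1,|\Delta_1|)\le r\kappa/\vartheta+Cr^{-\alpha/2}T^{-1/2}.
$$

Hence, in this case,

$$
\mu=o(T^{-1/2}),\qquad \Psi(\xi)=\frac T{\bar t}\,\mathbb E[\cos\xi\cdot\Delta_1-1]+o(1). \tag{13}
$$

### 3.3 Lévy flight and truncated Lévy flight states

In cases (a) and (b) we have $\kappa\to0$, so eventually $\gamma=1$. In the next lemma, $\vartheta$ is an arbitrary scale, not necessarily (5).

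**Lemma 3.** *Let $0<\alpha<2$, $\gamma=1$, $\vartheta\to v\in\{0,1\}$ and $\kappa/\vartheta\to0$. For every $f$ as in (6), the limit in (6) exists, and*

$$
\frac{(\vartheta/\kappa)^\alpha}{\bar t}\,\mathbb Ef(|\Delta_1|)\to\int f(|y|)\,\nu_v(dy). \tag{14}
$$

*Proof.* Fix a small $h>0$ and put $r=h\vartheta/\kappa$. By (8),

$$
\int_0^\infty\mathfrak m\to\mathrm B(d/2,\alpha/2),\qquad S(r)=\frac{r^\alpha}\alpha\,\big(1+O(h^2)+o(1)\big).
$$

A cycle reaches $r$ with probability $S(2)/S(r)$. Therefore

$$
\frac{(\vartheta/\kappa)^\alpha}{\bar t}\,\mathbb P(\text{the cycle reaches }r)=\frac{\alpha h^{-\alpha}}{\mathrm B(d/2,\alpha/2)}\big(1+O(h^2)+o(1)\big).
$$

Let $\Delta^+$ be the part of $\Delta_1$ accumulated after $r$ is reached, and set $\Delta^+=0$ if it is not reached. Then $|\Delta_1-\Delta^+|\le\kappa I_r/\vartheta$. Both $f(|\Delta_1|)$ and $f(|\Delta^+|)$ vanish unless $\kappa I>c\vartheta$. By Cauchy–Schwarz, (9) and (10),

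$$
\mathbb E\big|f(|\Delta_1|)-f(|\Delta^+|)\big|\le C(\kappa/\vartheta)^\alpha h^{1-\alpha/2}.
$$

After $r$ is reached, $q/\vartheta$ starts with norm $h$. It solves (4) with cubic coefficient $\vartheta^2\to v$ and additive noise $\kappa/\vartheta\to0$. On bounded time intervals it therefore converges to a motion along a ray, whose norm is the integrand of $L_{h,v}$. That norm is positive and tends to zero as $t\to\infty$. By the descent bound in Lemma 1, the part of the cycle after a large fixed time is negligible. So the conditional law of $|\Delta^+|$ converges to that of $L_{h,v}$.

Dufresne's identity [16] states that $\int_0^\infty e^{\beta_t-\alpha t/2}dt$ has the law of $2/\mathcal G$, where $\mathcal G$ is a gamma variable of shape $\alpha$ and scale $1$. Thus

$$
\mathbb P(L_{h,0}>x)\sim\frac{(2h/x)^\alpha}{\Gamma(\alpha+1)}\qquad(h/x\to0). \tag{15}
$$

Since $L_{h,1}\le L_{h,0}$, the quantity $h^{-\alpha}\mathbb Ef(L_{h,v})$ is bounded. It follows that every limit point of the left side of (14) lies within $O(h^{1-\alpha/2})$ of

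$$
\frac{\alpha}{\mathrm B(d/2,\alpha/2)}\,h^{-\alpha}\,\mathbb Ef(L_{h,v}).
$$

Letting $h\to0$ shows that both limits exist and agree. By (9), no mass escapes to infinity, so the limit is given by a measure. ∎

*Proof of Theorem 2(a) and (b).* Now take $\vartheta$ from (5), so that $(\vartheta/\kappa)^\alpha\sim T$. The vector $\Delta_1$ is isotropic, and (9) controls the small jumps:

$$
T\,\mathbb E\big[|\Delta_1|^2;|\Delta_1|\le x\big]\le Cx^{2-\alpha}.
$$

Hence (13) and (14) give $\Psi(\xi)\to\int(\cos\xi\cdot y-1)\,\nu_v(dy)$, with $v=0$ in case (a) and $v=1$ in case (b). Lemma 2 gives the convergence. Formula (7) follows from (15), and the moments of $\nu_1$ are finite by (10) and Fatou's lemma.

For the behaviour of $\nu_1$ near the origin, let $r_j\to0$. Apply (14) with $\vartheta=1$ to $f(\cdot/r_j)$, choosing $\kappa_j=o(r_j)$ so small that the error is at most $1$. Then apply (14) with $\vartheta=r_j$ and the same $\kappa_j$. Comparing the two gives

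$$
r_j^\alpha\int f(|y|/r_j)\,\nu_1(dy)\to\int f(|y|)\,\nu_0(dy).
$$

Approximating $1_{(1,\infty)}$ by such functions $f$ finishes the proof. ∎

### 3.4 Brownian state

*Proof of Theorem 2(c).* Here $\vartheta^2=T\kappa^p$. Choose $n\in(2,3]$, with $n<\alpha$ if $\alpha>2$. By Lemma 1, $T\,\mathbb E|\Delta_1|^n$ is $O((T\kappa^\alpha)^{1-n/2})$ if $\alpha<2$, and $O(T^{1-n/2})$ if $\alpha>2$. Hence $T\,\mathbb E|\Delta_1'|^n\to0$, and

$$
\Psi(\xi)=-\tfrac12D_\sigma|\xi|^2+o(1),\qquad D_\sigma=\frac{T\,\mathbb E|\Delta_1'|^2}{d\,\bar t}\le C .
$$

By Lemma 2, it remains to bound $D_\sigma$ from below. We may argue along subsequences.

If $\alpha<2$ and $\kappa\to0$, Lemma 3 at scale $1$ and $\nu_1\ne0$ give $\mathbb E|\vartheta\Delta_1|^2\ge c\kappa^\alpha$. The bound follows from (13).

Otherwise $\alpha>2$ or $\kappa\ge c$, and then $\vartheta\asymp\kappa\sqrt T$. With probability bounded below, $X$ follows closely a path that moves radially to radius $3$, waits there for a prescribed time, and returns radially. This is the support theorem, and the bound is uniform because the parameter set is compact. Thus $\mathbb P(|\Delta_1|>xT^{-1/2})\ge c_x>0$ for each fixed $x$. Since $|\Delta_1'-\Delta_1|\le CT^{-1/2}$, a large enough $x$ gives $D_\sigma\ge c$. ∎

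### 3.5 Noise with a fixed correlation length

The mechanism of [4, 5] uses spatially local noise. Exactly white noise would not leave $V$ function-valued, so we represent local noise by an arbitrary fixed covariance, of however short a range.

**Corollary 3.** *Assume (H) with $\mathcal C$ independent of $\sigma$, any $\alpha\in\mathbb R$, and $T\to\infty$.*

1. *$Z(Tt)/\sqrt{D_\sigma T}$ converges in finite-dimensional distributions to standard Brownian motion, with $D_\sigma$ bounded away from $0$ and $\infty$.*
2. *$\dot Z(T)$ converges in law to the density proportional to $e^{-|q|^4/2}$.*
3. *For all $\eta,n>0$, we have $\mathbb P(\sup_{t\le T}|\dot Z|>\sigma^{-\eta})=O(\sigma^n)$.*

*Proof.* Here $\kappa=1$ and $\gamma\le C\delta$. Lemma 5 in Appendix B holds for every real $\alpha$. Replacing $\alpha$ by $3$ in its conclusion changes the drift by a multiple $O(\delta^2)$ of $Q$, which can be absorbed into the remainder. Appendix C uses the value of $\alpha$ only through that conclusion. So Theorem 1 holds with $\alpha=3$ in (4) and (5), and Sec. 3.4 gives the first claim. The third claim follows from Lemma 6.

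For the second claim, (4) has an isotropic stationary law with radial density proportional to $\mathfrak m$. By (8), this law tends to the stated one as $\gamma\to0$. By the last assertion of Lemma 8, the difference between $q(T)$ and a stationary solution driven by the same noise tends to zero in probability. Theorem 1 transfers the limit to $\dot Z(T)$. ∎

The reason for the disagreement is visible in [5, Sec. 5]. In the notation used there, the lag has density proportional to $(\sigma_s^2+\gamma^2s^2)^{-1-\mu/\gamma^2}$, with $\sigma_s^2\ge2a^2\gamma^2$ and $a$ the interaction range. This is a power law only for $|s|\gg a$, whereas the linearization requires $|s|\ll a$.

For coherent noise a power law does appear, but with another exponent. The multiplicative noise then has variance rate $\sigma^2$, for which the formula of [5] gives $1+2(\varepsilon-m)/\sigma^2$. In (2), the term $+1$ is replaced by $-\varepsilon/\omega$. Appendix B obtains this term from the fluctuations of the bump heights.

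### 3.6 Biological implications of Lévy flights

The theorems suggest that if weak adaptation noise underlies Lévy-like replay, it must be shared by neurons with very different preferred positions. A diffuse neuromodulatory signal is a natural candidate, whereas independent channel noise is not. The model also makes two predictions. The flights become diffusive after a time that grows as the power $\alpha$ of the correlation length. With the other parameters fixed, stronger global inhibition lowers $\alpha$ and makes the tail heavier.

## 4 Conclusion and Discussion

Noisy adaptation can generate Lévy flights in the full A-CANN, in every dimension and for every ratio of time constants. Under (H) and for $0<\alpha<2$, it does so exactly when the incoherence of the noise is much smaller than its amplitude. By (2), the corresponding window of mean adaptation is

$$
\varepsilon-\sigma^2\Big(1+\frac{\varepsilon}{2\omega}\Big)<m<\varepsilon-\frac{\sigma^2\varepsilon}{2\omega}.
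$$

Noise of fixed correlation length gives Brownian motion throughout this window.

These are weak-noise results. They do not exclude approximate power laws over a limited range at the finite noise levels simulated in [4, 5]. We have not treated noise in the equation for $U$. Outside Corollary 3, we have also not determined the limit at $\alpha=2$ or for $\alpha\le0$.

## Appendix A: Gaussian bump

Let $G(x)=e^{-|x|^2/4}$ and $\bar J(x)=\pi^{-d/2}e^{-|x|^2/2}$, so that $\bar J*G^2=G$. Divide $U$ and $V$ by the height of the taller static bump at $m=\varepsilon$. Then (1) holds with

$$
F(U)=g(U)\,\bar J*U^2,\qquad g(U)=\frac{1+\varepsilon}{1+\frac{1+\chi}2\big(\|U\|^2/\|G\|^2-1\big)}.
$$

Unmarked norms and inner products are those of $L^2$. Coefficients of $dW$ are measured in the Hilbert–Schmidt norm. By (3),

$$
\mathbb E\|fW(\cdot,1)\|_{H^j}^2\le C\|f\|_{H^j}^2\quad(j\le3),\qquad \mathbb E\|f\,[W(\cdot,1)-W(0,1)]\|_{H^1}^2\le C_f\,\iota^2, \tag{A1}
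$$

where $f$ is a Schwartz function in the second bound. Thus (1) is a stochastic equation in $H^2\times H^2$ with locally Lipschitz coefficients of linear growth, and it has a unique global solution [17].

**The moving frame.** Let $\varphi=c_0\nabla(G^2)$, with $c_0$ chosen so that $\langle\varphi,s\cdot\nabla G\rangle=s$ for all $s\in\mathbb R^d$. Parity and a Gaussian integral give

$$
\langle\varphi,G\rangle=0,\qquad \langle\varphi,\partial_i\partial_jG\rangle=0,\qquad \langle\varphi,(s\cdot\nabla)^3G\rangle=-|s|^2s. \tag{A2}
$$

For the last identity, note that the product of the Fourier transforms of $G$ and $G^2$ is a Gaussian of variance $1/3$. Put $\Pi f=f-\langle\varphi,f\rangle\cdot\nabla G$.

In a small $L^2$ neighbourhood of the translates of $G$, the position $z$ is a smooth function of $U$, and $\langle\varphi,U(\cdot+z)\rangle=0$. Write $w=\dot z$. We freeze the frame if $U$ leaves this neighbourhood.

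By homogeneity, $\int_0^tW(x+z(t'),dt')$ has the same law as $W$. From now on, $W$ denotes this noise in the moving frame. Conversely, if this noise is prescribed, the coefficients remain locally Lipschitz in $H^2$, by (A1) with $j=3$. So we may restart the network at any time with the same moving-frame noise, and the solution is unique until it leaves the neighbourhood.

Set

$$
\beta=W(0,\cdot),\qquad \zeta=\iota^{-1}\langle\varphi,GW\rangle .
$$

Since $\int\varphi\,G\,e^{i\xi\cdot x}dx=-2i\xi\,e^{-|\xi|^2/3}$, these are standard Brownian motions. They are independent by parity.

**Exact equations.** Define heights $A,B$ by

$$
dA=[g(AG)A^2-A-\varepsilon B]\,dt,\qquad dB=(mA-\varepsilon B)\,dt+\sigma A\,d\beta,
$$

started at their static values, which are $1+O(\sigma^2)$. Decompose

$$
U(\cdot+z)=AG+u,\qquad V(\cdot+z)=\varepsilon(BG+s\cdot\nabla G+y),\qquad \langle\varphi,u\rangle=\langle\varphi,y\rangle=0 .
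$$

The vector $s$ is the lag of the adaptation, and $Y=(u,y)$ is the distortion. Both start at zero.

Because $\bar J*\varphi=c_0\nabla G$, we have $\langle\varphi,F(AG+u)\rangle=c_0g\langle\nabla G,u^2\rangle$. Applying $\langle\varphi,\cdot\rangle$ and $\Pi$ to (1) in the moving frame therefore gives

$$
Aw+\langle\varphi,w\cdot\nabla u\rangle=\varepsilon s-c_0g\langle\nabla G,u^2\rangle, \tag{A3}
$$

$$
ds=[Bw-\varepsilon s+\langle\varphi,w\cdot\nabla y\rangle]\,dt+\sigma\iota A\,d\zeta+\sigma\langle\varphi,u\,(dW-d\beta)\rangle, \tag{A4}
$$

$$
\begin{aligned}
du&=\big[-u+\Pi\{F(AG+u)-F(AG)\}-\varepsilon y+\Pi(w\cdot\nabla u)\big]dt,\\
dy&=\big[mu-\varepsilon y+(w\cdot\nabla)(s\cdot\nabla)G+\Pi(w\cdot\nabla y)\big]dt+\sigma\Pi\big[AG\,(dW-d\beta)+u\,dW\big].
\end{aligned} \tag{A5}
$$

In the variables $a=\log A$ and $b=B/A-1$, the heights obey

$$
\dot a=-\omega a-\varepsilon b+O(a^2),\qquad db=[m-\varepsilon-\varepsilon b-(1+b)\dot a]\,dt+\sigma\,d\beta . \tag{A6}
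$$

The linear part of (A6) has trace $-\omega$ and determinant $\varepsilon\omega$. It therefore has a positive definite quadratic Lyapunov function $\mathcal H(a,b)$.

The linear part of (A5) is $\mathcal L(u,y)=(-u+\Pi\mathcal Ku-\varepsilon y,\ \varepsilon u-\varepsilon y)$, where

$$
\mathcal Ku=DF(G)u=(1+\varepsilon)\Big[2\bar J*(Gu)-(1+\chi)\frac{\langle G,u\rangle}{\|G\|^2}G\Big].
$$

**Lemma 4.** *For $j=0,1$ there is a quadratic form $\mathcal E_j$, equivalent to $\|\cdot\|_{H^j}^2$, such that for $Y\in H^{j+1}\times H^{j+1}$,*

$$
2\mathcal E_j(Y,\mathcal LY)=-\|Y\|_{H^j}^2,\qquad |\mathcal E_j(Y,\Pi\partial_iY)|\le C\|Y\|_{H^j}^2 .
$$

*Proof.* We first find the spectrum of $\mathcal K$, which was computed for $d=1$ in [2]. For a polynomial $P$,

$$
\bar J*(PG^2)(x)=G(x)\,\pi^{-d/2}\int P(x/2+x')\,e^{-|x'|^2}dx'.
$$

So the compact operator $\mathcal K$ is triangular on the dense space of polynomials times $G$, ordered by degree. Each Riesz projection at a nonzero eigenvalue has finite rank and preserves this space, so its range lies in this space. The nonzero eigenvalues are therefore the diagonal entries: $(1+\varepsilon)(1-\chi)$ in degree $0$, and $(1+\varepsilon)2^{1-n}$ in degree $n\ge1$.

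The projection $\Pi$ commutes with $\mathcal K$ and removes the eigenvalue with $n=1$. Hence every spectral value $\lambda_0$ of $\Pi\mathcal K$ lies in $[0,1+\varepsilon)$. The spectrum of $\mathcal L$ consists of the roots of

$$
\lambda^2+(1+\varepsilon-\lambda_0)(\lambda+\varepsilon)=0,
$$

and these have negative real parts. Since $\mathcal L$ is bounded, $e^{t\mathcal L}$ decays exponentially on $L^2$.

The operators $\partial_i\Pi\mathcal K$ and $\Pi\mathcal K\partial_i$ are bounded on $L^2$ and $H^1$, and hence so is $[\partial_i,\mathcal L]$. By Duhamel's formula, $e^{t\mathcal L}$ and $[\partial_i,e^{t\mathcal L}]$ decay exponentially on both spaces. Take

$$
\mathcal E_j(Y)=\int_0^\infty\|e^{t\mathcal L}Y\|_{H^j}^2\,dt .
$$

The first identity is immediate. For the second estimate, commute $\partial_i$ past $e^{t\mathcal L}$, and use that $\partial_i$ is skew and $(1-\Pi)\partial_i$ is bounded. ∎

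## Appendix B: projection with error bounds

Let $\Lambda=\delta^{-\eta}$, where $\eta>0$ is fixed and as small as we wish. Put $\bar s=(|s|^2+\delta^2\kappa^2)^{1/2}$, and let $t_*$ be the first time at which one of the inequalities

$$
|a|+|b|+|s|<\Lambda\delta,\qquad \|Y\|_{H^1}<\Lambda^2\delta\bar s \tag{B1}
$$

fails. We write $\tilde O(f)$ for a quantity bounded by $C\Lambda^{C'}f$, where $C'$ does not depend on $\eta$. All estimates below hold before $t_*$. In particular,

$$
\bar s=\tilde O(\delta),\qquad \|Y\|=\tilde O(\delta^2),\qquad \|u\|^2=\tilde O(\delta^3\bar s),\qquad \sigma\iota\le C\delta\bar s .
$$

Define a matrix $M$, a scalar $\psi$ and a corrected velocity $Q$ by

$$
M_{ij}=\langle\varphi_i,\partial_jy\rangle,\qquad \psi=a+b+ab+\frac{a^2}2+\frac{\varepsilon b^2}{2\omega},\qquad Q=\frac{\sqrt\varepsilon}\delta\,e^\psi(s+Ms).
$$

Let $\Phi=(a/\delta,b/\delta,Y/\delta^2)$ collect the fast variables. In slow time, we rescale $W,\beta,\zeta$ diffusively and keep their names.

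**Lemma 5.** *Assume (H). In slow time, before $t_*$,*

$$
dQ=\Big[\frac{1-\alpha}2\gamma^2-|Q|^2\Big]Q\,dt+\gamma Q\,d\beta+\kappa\,d\zeta+r_1\,dt+r_2\,dW,\qquad \dot Z=Q+r_3,
$$

*where $r_i=\tilde O(\delta(|Q|+\kappa))$. Moreover, $r_1,r_2,r_3$ and $Q-\sqrt\varepsilon s/\delta$ are functions of $(s/\delta,\Phi)$ with Lipschitz constant $\tilde O(\delta)$, when $Y$ is measured in $L^2$.*

*Proof.* We compute in the original time. By (A3), $|w|\le C\bar s$ and $w=\varepsilon s+\tilde O(\delta\bar s)$. Substituting $Bw=(1+b)Aw$ and (A3) into (A4) gives

$$
ds=\big[\varepsilon bs+\varepsilon\langle\varphi,s\cdot\nabla(y-u)\rangle+\tilde O(\delta^3\bar s)\big]dt+\sigma\iota\,d\zeta+\tilde O(\delta^2\bar s)\,dW. \tag{B2}
$$

By (A5) and (A2),

$$
(dM)s=\big[-\varepsilon\langle\varphi,s\cdot\nabla(y-u)\rangle-\varepsilon|s|^2s+\tilde O(\delta^3\bar s)\big]dt+\tilde O(\delta^2\bar s)\,dW .
$$

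Both $M$ and its noise coefficient are $\tilde O(\delta^2)$. So $M\,ds$ and the covariation of $M$ and $s$ are of the size of the remainders. For $s_1=s+Ms$, the terms containing $y-u$ cancel:

$$
ds_1=\big[\varepsilon bs_1-\varepsilon|s_1|^2s_1+\tilde O(\delta^3\bar s)\big]dt+\sigma\iota\,d\zeta+\tilde O(\delta^2\bar s)\,dW. \tag{B3}
$$

We next remove the fast factor $\varepsilon b$. By (A6),

$$
d(a+b)+\varepsilon b\,dt=(m-\varepsilon-b\dot a)\,dt+\sigma\,d\beta .
$$

Also $db=[\omega a+\tilde O(\delta^2)]dt+\sigma\,d\beta$, so Itô's formula gives

$$
d\Big(ab+\frac{a^2}2+\frac{\varepsilon b^2}{2\omega}\Big)=\Big[b\dot a+\frac{\varepsilon\sigma^2}{2\omega}+\tilde O(\delta^3)\Big]dt+\tilde O(\delta^2)\,d\beta .
$$

Definition (2) says that $m-\varepsilon+\varepsilon\sigma^2/(2\omega)=-\alpha\sigma^2/2$. Adding the last two displays, we obtain

$$
d\psi+\varepsilon b\,dt=\big[-\tfrac12\alpha\sigma^2+\tilde O(\delta^3)\big]dt+\big[\sigma+\tilde O(\delta^2)\big]d\beta. \tag{B4}
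$$

Since $\beta$ and $\zeta$ are independent, (B3) and (B4) show that $s_2=e^\psi s_1$ satisfies

$$
ds_2=\Big[\frac{1-\alpha}2\sigma^2s_2-\varepsilon|s_2|^2s_2+\tilde O(\delta^3\bar s)\Big]dt+\sigma s_2\,d\beta+\sigma\iota\,d\zeta+\tilde O(\delta^2\bar s)\,dW .
$$

Rescaling gives the equation for $Q$, because $\bar s\asymp\delta(|Q|+\kappa)$. The formula for $\dot Z=w/(\sqrt\varepsilon\delta)$ follows from $w=\varepsilon s+\tilde O(\delta\bar s)$.

For the Lipschitz bounds, move all spatial derivatives of $Y$ onto the test functions. The four quantities are then analytic in $(a,b,s,Y)$, with $Y\in L^2\times L^2$. The estimates above, with $\Lambda\delta$ in place of $\bar s$, remain valid for complex arguments with $|a|,|b|,|s|\le2\Lambda\delta$ and $\|Y\|\le4\Lambda^3\delta^2$. There they bound each quantity by $\tilde O(\delta)$. Cauchy's estimate completes the proof. ∎

## Appendix C: long-time validity of the simplified dynamics

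Let $\alpha>0$, and let $q$ solve (4) with the Brownian motions of Appendix A. From now on, $t_*$ also stops the process when $|q|=\Lambda$. An event is *overwhelmingly likely* if its complement has probability $O(\delta^n)$ for every $n$. By (3), both $T$ and $1/\kappa$ are at most powers of $1/\delta$.

**Lemma 6 (survival).** *For every fixed $n_0$, it is overwhelmingly likely that $t_*>\delta^{-n_0}$. Before $t_*$, we have $|\dot Z|\le C\Lambda$.*

*Proof.* Let $N\ge0$ be an Itô process with $N(0)\le C$. Suppose that before $t_*$ it satisfies one of two conditions:

- its drift is at most $C-cN$, and its quadratic variation rate is at most $CN+o(1)N^2$;
- its drift is at most $C(1+N)-2N^2$, and its quadratic variation rate is at most $C(N+N^2)$.

Then, for each $n$ and small $\delta$, the drift of $(1+N)^n$ is at most $C_n$. The probability that $N$ reaches $\Lambda$ by time $t_*\wedge t$ is therefore at most $C_n(1+t)\Lambda^{-n}$.

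The second condition holds in slow time for $|q|^2$ and, by Lemma 5, for $|Q|^2$. The first holds in the original time for $\mathcal H(a,b)/\delta^2$, by (A6).

The first condition also holds for $\mathcal E_1(Y)/(\Lambda\delta\bar s)^2$. Indeed, the forcing $(w\cdot\nabla)(s\cdot\nabla)G$ in (A5) is at most $C\Lambda\delta\bar s$. By (A1), the noise coefficient is at most $C\delta\bar s+C\sigma\|Y\|_{H^1}$. Lemma 4 controls the linear and transport terms, and the remaining drift is $o(1)\|Y\|_{H^1}$. Finally, (B2) shows that the relative drift and the relative noise coefficient of $\bar s^{-2}$ are $\tilde O(\delta)$.

While these four processes stay below $\Lambda$, we have

$$
|a|+|b|+|s|\le C\Lambda^{1/2}\delta,\qquad \|Y\|_{H^1}\le C\Lambda^{3/2}\delta\bar s,\qquad |q|\le\Lambda^{1/2}.
$$

So none of the thresholds defining $t_*$ is reached. The bound on $\dot Z$ follows from $|w|\le C\bar s$. ∎

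All times below are slow times. We use the inequality

$$
(|Q|^2Q-|q|^2q)\cdot(Q-q)\ge\tfrac12(|Q|^2+|q|^2)\,|Q-q|^2. \tag{C1}
$$

**Lemma 7 (error on one block).** *For $x>0$,*

$$
\mathbb P\Big(\sup_{t\le2\Lambda\wedge t_*}|\dot Z-q|>x\Big)\le C\Lambda\,(\sqrt\delta\,\kappa/x)^p .
$$

*Proof.* Put $\Xi=(Q-q,\sqrt\delta\,Q)$, $N_0=\sqrt\delta\,\kappa$ and $N^2=|\Xi|^2+N_0^2$. Then $N(0)=N_0$, and the remainders of Lemma 5 are $\tilde O(\sqrt\delta\,N)$.

Consider the drift of $N^p$. The cubic terms contribute a nonpositive amount, by (C1). The linear drift and the multiplicative noise contribute

$$
\frac p2\gamma^2N^{p-2}|\Xi|^2\Big[p-\alpha+(2-p)\frac{N_0^2}{N^2}\Big]\le CN_0^p,
$$

since $p\le\alpha$ and $p\le2$. The additive noise cancels in $Q-q$, and its contribution through $\sqrt\delta\,Q$ is at most $CN_0^2N^{p-2}\le CN_0^p$. The total drift is thus at most $CN_0^p+\tilde O(\sqrt\delta)N^p$.

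Since $\tilde O(\sqrt\delta)\Lambda\to0$, optional stopping gives the stated tail bound for $N$. Finally, $|\dot Z-q|\le2N$. ∎

**Lemma 8 (forgetting).** *Take two solutions of the network with the same moving-frame noise, both satisfying (B1) at time $0$. It is overwhelmingly likely that their velocities $\dot Z$ differ by at most $e^{-c\Lambda}$ from time $\Lambda$ until either is stopped. The same holds for two solutions of (4), stopped when either has norm $\Lambda$.*

*Moreover, there is $r>0$ such that, for any two unstopped solutions $q,q'$ of (4) with the same noise and arbitrary initial values,*

$$
e^{ct}|q-q'|^{\alpha/2}(1+|q|^2)^{-r}
$$

*is a local supermartingale.*

*Proof.* Mark the second solution with a prime. Let $\mathcal E$ be the sum of the forms $\mathcal H$ and $\mathcal E_0$, evaluated at $\Phi-\Phi'$. By Lemma 5,

$$
|s-s'|/\delta\le C|Q-Q'|+\tilde O(\delta)\sqrt{\mathcal E}.
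$$

Subtract the two copies of (A5) and (A6), written for $\Phi$ in the original time. The difference of the transport terms is

$$
\delta^{-2}\,\Pi\big[w\cdot\nabla(Y-Y')+(w-w')\cdot\nabla Y'\big].
$$

Lemma 4 controls its first part, and the $H^1$ bound in (B1) controls its second. The other nonlinear drift terms differ by $\tilde O(|Q-Q'|+\delta\sqrt{\mathcal E})$. The noise coefficients depend only on $\Phi$, and differ by $\tilde O(\delta\sqrt{\mathcal E})$. In slow time, $\mathcal E$ therefore has drift at most

$$
\delta^{-2}\big[-c\mathcal E+\tilde O(|Q-Q'|^2)\big]
$$

and noise coefficient $\tilde O(\mathcal E)$.

Put

$$
N^2=|Q-Q'|^2+\delta^3\mathcal E,\qquad f=\delta^3\mathcal E/N^2,\qquad h=\delta+\sqrt{f/\delta}.
$$

If $N$ reaches zero, the solutions agree in the moving frame from then on, so we may assume $N>0$. The remainders $r_i$ of the two solutions differ by $\tilde O(hN)$. By (C1) and $f\le h$, the process $dN^2/N^2$ has drift at most

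$$
(2-\alpha)\gamma^2-|Q|^2-c\delta^{-2}f+\tilde O(h+h^2)
$$

and martingale part $2\gamma\,d\beta+\tilde O(h)\,dW$. Young's inequality gives $\tilde O(h+h^2)\le c'\delta^{-2}f+\tilde O(\delta)$ for every fixed $c'>0$. Hence the fast damping absorbs all error terms, up to $o(1)$.

Let $H=N^{\alpha/2}(1+|Q|^2)^{-r}$, with $0<r<1$. By Itô's formula, the drift of $H$ divided by $H$ is at most

$$
-\frac{\alpha^2\gamma^2}8-\frac\alpha4|Q|^2-r\,d\,\kappa^2+Cr|Q|^2+o(1).
$$

The first two terms come from $N^{\alpha/2}$. The next two come from the weight and the covariation. Choose $r$ with $Cr\le\alpha/4$. Since $\max(\gamma,\kappa)=1$, the whole expression is at most $-c$.

Thus $e^{ct}H$ is a nonnegative supermartingale up to the stopping time, and $H(0)=\tilde O(1)$. It exceeds $e^{c\Lambda/2}$ with probability $\tilde O(e^{-c\Lambda/2})$. Since $|Q|\le C\Lambda$ and $|\dot Z-\dot Z'|\le\delta^{-1}N$, the first claim follows with a smaller $c$.

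For solutions of (4), the same computation applies with $N=|q-q'|$. There are no error terms, so it needs no stopping. ∎

**Proof of Theorem 1.** The first assertion follows from Lemma 6. For the others, divide time into blocks $[j\Lambda,(j+1)\Lambda]$ with $0\le j\le T/\Lambda$.

For each $j$, restart both the network and (4) from their initial states at time $\max(j-1,0)\Lambda$, using the same moving-frame noise. Let $D_j(t)$ be the difference $\dot Z-q$ of this restarted pair on block $j$. Set $D_j\equiv0$ if the pair is stopped by the end of the block.

By Lemmas 6 and 8, it is overwhelmingly likely that the original difference $\dot Z-q$ is within $2e^{-c\Lambda}$ of $D_j$ on every block. Since $Te^{-c\Lambda}/\vartheta\to0$, it suffices to treat the $D_j$.

Each $D_j$ depends only on the noise increments in blocks $j-1$ and $j$. So those with even $j$ are independent, and so are those with odd $j$. The reflection $W(x,t)\mapsto W(-x,t)$ preserves the law of the noise and the stopping times, and it changes the sign of $D_j$. Hence each $D_j$ has a symmetric law.

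Let $M_j=\int|D_j|\,dt$. Then $M_j=\tilde O(1)$, and Lemma 7 gives $\mathbb P(M_j>x)=\tilde O((\sqrt\delta\kappa/x)^p)$. Integrating this tail and using (5), we obtain

$$
\mathbb E\min(1,M_j^2/\vartheta^2)=\tilde O(\delta^{p/2})\,\kappa^p\min(\vartheta^{-p},\vartheta^{-2})=\tilde O(\delta^{p/2})/T .
$$

When $p=2$, the integration produces a factor $\log(1/(\delta\kappa))$, which is at most $C\Lambda$. For small enough $\eta$, therefore,

$$
\sum_j\mathbb E\min(1,M_j^2/\vartheta^2)\to0 .
$$

In particular, $\max_jM_j/\vartheta\to0$ in probability, which controls incomplete blocks. The variables $\vartheta^{-1}1_{M_j\le\vartheta}\int D_j\,dt$ are centred, and the sum of their variances tends to zero. Kolmogorov's inequality, applied separately to even and odd $j$, shows that their partial sums tend to zero uniformly in probability. This proves the estimate for $Z$.

Lemma 7, applied to the restarted pair on the block containing $T$, gives $\dot Z(T)-q(T)\to0$. ∎
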